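# WEAK ERROR BOUNDS WITH EXPONENTS OF OPTIMAL ORDER FOR SEMI-INFINITE LINEAR COMPLEMENTARITY PROBLEMS WITH POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound the largest distance from a point to the solution sets of the individual problems in a semi-infinite linear complementarity problem by a power $1/N$ of the natural residual. Zhou, Xiu and Chen obtained such a weak error bound, with $N=1$, when every matrix of the family is a $P$-matrix. We assume instead that the data are polynomials of degree at most $d$ on a compact set $\Omega\subset\mathbb R^m$ given by inequalities of degree at most $d$, and that the individual problems have solutions in a common bounded set. On bounded sets, the bound then holds with $N=k(d-1)+1$ if $m=1$, and with $N=(256kd)^m$ for every $m$ if $k\ge1$. Here $k\le n/2$ measures the degeneracy of the family. The first value is best possible for all $k$ and $d$. The second has the optimal order for fixed $m$, $k\ge m$ and $d\ge 2$. In contrast, the distance to the common solution set can require $N$ exponential in $n$. For semi-infinite $R_0$-matrices the bounds become global after a linear term is added.

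2020 *Mathematics Subject Classification.* 90C33, 90C34, 14P10.

*Key words and phrases.* Semi-infinite complementarity problem, weak error bound, Hölder exponent, Hoffman bound.

## 1. Introduction

The linear complementarity problem $\mathrm{LCP}(q,M)$ asks for $x\in\mathbb R^n$ with $x\ge0$, $Mx+q\ge0$ and $x^T(Mx+q)=0$. If it is solvable, the residual $\|\min(x,Mx+q)\|$ is a local error bound [16], and it is a global one when $M$ is an $R_0$-matrix [14]; see [8, Chapter 6].

When the data depend on a parameter, such as time, one arrives at the semi-infinite problem $\mathrm{SILCP}(q(w),M(w),\Omega)$ of Zhou, Xiu and Chen [18]: find $x\in\mathbb R^n$ such that
$$x\ge0,\quad F(x,w):=M(w)x+q(w)\ge0,\quad x^TF(x,w)=0\qquad\forall w\in\Omega .$$
Let $S(w)$ be the solution set of $\mathrm{LCP}(q(w),M(w))$, let $S^*=\bigcap_{w\in\Omega}S(w)$, and put
$$r(x)=\max_{w\in\Omega}\|\min(x,F(x,w))\|,\qquad \delta(x)=\sup_{w\in\Omega}\operatorname{dist}(x,S(w)).$$
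An estimate of $\delta$ in terms of $r$ is called a *weak error bound* in [18]. It certifies that $x$ is close to a solution for every value of the parameter, and it is meaningful even if $S^*=\emptyset$. It requires
$$\sup_{w\in\Omega}\operatorname{dist}(0,S(w))<\infty, \tag{1.1}$$
since otherwise $\delta\equiv\infty$. Condition (1.1) is automatic when $S^*\ne\emptyset$.

The concluding theorem of [18], Theorem 5.5, gives $\delta(x)\le c\,r(x)$ if $\Omega$ is compact, $M$ is continuous and every $M(w)$ is a $P$-matrix. It refines a result for finite $\Omega$ in [4], and its proof takes the supremum over $w$ of the bound of Chen and Xiang [3]. The notion has since been carried over to tensor problems [7]. For general matrices this proof breaks down, because the constants of the individual problems may be unbounded. Jiang and Luli [10, Corollary 4.2] show that, for linear inequalities with one semialgebraic parameter, such constants blow up at most polynomially, but this is not a uniform estimate.

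Another approach starts from $\delta(x)\le\operatorname{dist}(x,S^*)$ and applies a Hölder error bound for infinite polynomial systems [13] or an effective Łojasiewicz inequality [1]. The resulting exponents are exponentially small in $n$. Example 5.3 shows that no estimate of $\operatorname{dist}(x,S^*)$ can avoid this.

In this paper, we remove the $P$-matrix assumption and show that weak error bounds behave exponentially better. Suppose that (1.1) holds, that the data are polynomials of degree at most $d$, and that the compact set $\Omega$ is given by polynomial inequalities of degree at most $d$. Theorem 4.1 states that $\delta(x)\le c\,r(x)^{1/N}$ on bounded sets, where
$$N=k(d-1)+1\quad(m=1),\qquad N=(256kd)^m\le(128nd)^m\quad(m\ge1,\ k\ge1).$$
The index $k$ is at most $n/2$, and at most the number of rows of $(M(w),q(w))$ that depend on $w$. Theorem 5.1 shows that the first value is exact. It also shows that, for $d\ge2$ and $k\ge m$, the second cannot be lowered below $(kd/(4m))^m$. To our knowledge, no weak error bound for general matrices with $N$ polynomial in $n$ was known.

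If $k=0$ or $S^*=\emptyset$, then $N=1$, and continuity of the data suffices in addition to (1.1). Consequently, under (1.1), one matrix $M(w_0)$ with nonzero principal minors is enough for a global linear bound. For continuous $q$, this contains [18, Theorem 5.5], except that our constant is not explicit.

Section 2 reduces the problem to linear inequalities depending on $w$, and Section 3 proves uniform Hoffman-type bounds for them. The weak error bounds are derived in Section 4, and their sharpness is shown in Section 5. Section 6 lists what remains open.

Throughout, $\Omega\subset\mathbb R^m$ is nonempty and compact, $M$ and $q$ are continuous, and $d\ge1$. The norm $\|\cdot\|$ is Euclidean, $a_-=\max(-a,0)$ componentwise, and $\bar I$ is the complement of $I\subseteq\{1,\dots,n\}$. The letter $c$ denotes positive constants, which may change from line to line but do not depend on $x,y,w,\tau$. Following [18], $M(w)$ is a *semi-infinite $R_0$-matrix* if
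$$r_0(x):=\max_{w\in\Omega}\|\min(x,M(w)x)\|>0\qquad\forall x\ne0 .$$

## 2. Solution properties

We split the problem according to complementarity patterns, as is customary for the LCP. The point is that one pattern serves all $w$ at once. Put
$$r_I(x)=\max_{w\in\Omega}\max\{\|(x_I)_-\|_\infty,\ \|F_I(x,w)\|_\infty,\ \|x_{\bar I}\|_\infty,\ \|F_{\bar I}(x,w)_-\|_\infty\}$$
and $C_I=\{x\mid r_I(x)=0\}\subseteq S^*$.

**Lemma 2.1.** *For every $x$ there is an index set $I$ with $r_I(x)\le r(x)$. In particular, $S^*=\bigcup_IC_I$.*

*Proof.* For all $i$ and $w$, both $x_i$ and $F_i(x,w)$ are at least $-r(x)$, and one of them is at most $r(x)$. Take $I=\{i\mid x_i>r(x)\}$. □

**Definition 2.2.** Let
$$V_I=\{u\in\mathbb R^n\mid u_{\bar I}=0,\ (M(w)u)_I=0\ \ \forall w\in\Omega\},$$
and let $p_I$ be the number of $i\in\bar I$ for which the $i$-th row of $(M(w),q(w))$ is not constant on $\Omega$. The *degeneracy index* of the problem is $\max_I\min\{\dim V_I,p_I\}$.

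Since $\dim V_I\le|I|$ and $p_I\le n-|I|$, the index is at most $\lfloor n/2\rfloor$. For polynomial data, a row that is constant on $\Omega$ is always represented by constants.

Given $A(w)\in\mathbb R^{l\times v}$ and $b(w)\in\mathbb R^l$, we write
$$Q(w)=\{y\in\mathbb R^v\mid A(w)y+b(w)\ge0\},\qquad e(y)=\max_{w\in\Omega}\|(A(w)y+b(w))_-\|. \tag{2.1}$$

**Lemma 2.3.** *Let $\bar x\in C_I$, and let the columns of $B$ form an orthonormal basis of $V_I$. Define $A(w)$ and $b(w)$ by*
$$A(w)y+b(w)=\big((\bar x+By)_I,\ F_{\bar I}(\bar x+By,w)\big).$$
*Then $b\ge0$ on $\Omega$, and at most $p_I$ rows of $(A,b)$ depend on $w$. For every $x$, the vector $y=B^T(x-\bar x)$ satisfies*
$$e(y)\le c\,r_I(x),\qquad \delta(x)\le c\,r_I(x)+\sup_{w\in\Omega}\operatorname{dist}(y,Q(w)).$$

*Proof.* The first two assertions follow from the definitions. The seminorm
$$u\mapsto\max_{w\in\Omega}\max\{\|u_{\bar I}\|_\infty,\|(M(w)u)_I\|_\infty\}$$
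has kernel $V_I$, and its value at $x-\bar x$ is at most $r_I(x)$. Hence $x'=\bar x+By$ satisfies $\|x-x'\|\le c\,r_I(x)$. As $r_I$ is Lipschitz, $e(y)\le\sqrt n\,r_I(x')\le c\,r_I(x)$. Finally, $\bar x+BQ(w)\subseteq S(w)$, which gives the last inequality. □

The next lemma is a quantitative form of one direction of [18, Theorem 5.3].

**Lemma 2.4.** *If $M(w)$ is a semi-infinite $R_0$-matrix, then $\|x\|\le c(1+r(x))$ for all $x$.*

*Proof.* The function $r_0$ is continuous, positively homogeneous and positive on the unit sphere, so $\|x\|\le c\,r_0(x)$. Moreover, $|r(x)-r_0(x)|\le\max_w\|q(w)\|$. □

## 3. Uniform bounds for parametric polyhedra

In this section, $A(w)$ and $b(w)$ are polynomial, $v\ge1$, $b\ge0$ on $\Omega$, and $Q$ and $e$ are given by (2.1). We fix $R>0$, consider $\|y\|\le R$, and write $e=e(y)$. Since $0\in Q(w)$, we have $\operatorname{dist}(y,Q(w))\le R$. It therefore suffices to prove each bound for small $e>0$.

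We begin with one parameter. The first step of the proof is the standard dual description of the distance, used in the same way in [10, Lemma 4.1]. The exact exponent comes from the later steps.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R$ be a finite union of compact intervals or points. Suppose that $(A,b)$ has degree at most $d$ and that at most $p$ of its rows depend on $w$. Put $\kappa=\min\{v,p\}$. Then*
$$\operatorname{dist}(y,Q(w))\le c\,e(y)^{1/(\kappa(d-1)+1)}\qquad\forall w\in\Omega,\ \|y\|\le R .$$

*Proof.* Write $f(w)=A(w)y+b(w)$, so that $f_j+e\ge0$ on $\Omega$.

*Step 1: reduction to one multiplier.* By linear programming duality, the $\ell_1$-distance from $y$ to $Q(w)$ equals
$$\max\{-\lambda^Tf(w)\mid\lambda\ge0,\ \|A(w)^T\lambda\|_\infty\le1\}.$$
The maximum is attained at a vertex, and there $0\le b(w)^T\lambda\le\|y\|_1\le\sqrt vR$. A nonzero vertex with support $J$ solves a nonsingular system $A_{JJ'}(w)^T\lambda_J=\varsigma$, where $|J'|=|J|\le v$ and $\varsigma$ is a sign vector.

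Thus only finitely many rational maps $\lambda(w)$ occur. They do not depend on $y$, and each has at most $v$ nonzero components. Fix one of them. We must bound $h(w)=-\lambda(w)^Tf(w)$ from above on the set $W$ of those $w\in\Omega$ where $\lambda$ is defined and
$$\lambda\ge0,\qquad\|A^T\lambda\|_\infty\le1,\qquad b^T\lambda\le\sqrt vR .$$

Outside a fixed neighborhood of the poles of $\lambda$ we have $h\le ce$ on $W$. Since $W$ is a finite union of points and intervals, it remains to treat an interval in $W$ adjacent to a pole. After a translation and a reflection, this interval is $(0,t_0]$ with $t_0\le1$.

Discard the components of $\lambda$ that vanish identically, and shrink $t_0$. We may then assume that $\lambda$ has no complex pole with $0<|w|\le t_0$, and that
$$c^{-1}w^{-\nu_j}\le\lambda_j(w)\le c\,w^{-\nu_j}\quad\text{on }(0,t_0]$$
for some integers $\nu_j$. The rational maps $A^T\lambda$ and $b^T\lambda$ are bounded on $(0,t_0]$, so they have no pole at $0$. Therefore $h$ has no pole at $0$, and it is Lipschitz on $[0,t_0]$ uniformly in $y$.

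*Step 2: a gap between the pole orders.* Put $d_j=d$ if row $j$ depends on $w$, and $d_j=0$ otherwise. At most $\kappa$ of the remaining rows have $d_j=d$, and each interval $(\nu_j-d,\nu_j)$ contains $d-1$ integers. Hence there is an integer $K$ with $0\le K\le\kappa(d-1)$ such that
$$\nu_j\ge K+d_j\quad\text{for all }j\in H:=\{j\mid\nu_j>K\}.$$
The function
$$\Theta(w)=w^K\sum_{j\in H}\lambda_jf_j=-w^Kh-w^K\sum_{j\notin H}\lambda_jf_j$$
is holomorphic on the disc $|w|\le t_0$, by the second expression.

*Step 3: $\Theta\ge-ce$ on an interval $[0,t_1]$ independent of $y$.* We may assume $H\ne\emptyset$. Let
$$\mu=\max_{j\in H}\max_{[0,t_0]}(f_j+e).$$
All norms on polynomials of degree at most $d$ are equivalent, so $|\Theta|\le c(\mu+e)$ on the circle $|w|=t_0$. Cauchy's estimate gives $|\Theta'|\le c_1(\mu+e)$ on $[0,t_0/2]$.

Let $j\in H$ attain $\mu$, and let $0<t\le t_0/2$. The coefficients of $s\mapsto f_j(ts)+e$ are bounded by a constant times the maximum of this polynomial on $[1/2,1]$. Hence some $w_t\in[t/2,t]$ satisfies $f_j(w_t)+e\ge c^{-1}t^{d_j}\mu$. By Step 2, $w_t^K\lambda_j(w_t)\ge c^{-1}t^{-d_j}$. All the terms $\lambda_i(f_i+e)$ are nonnegative, so
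$$\Theta(w_t)\ge c_2\mu-c(t)e,$$
where $c_2>0$ does not depend on $t$. Fix $t_1\le t_0/2$ with $c_1t_1\le c_2$. For $w\in[0,t_1]$,
$$\Theta(w)\ge c_2\mu-c(t_1)e-c_1t_1(\mu+e)\ge-ce .$$

*Step 4: conclusion.* On $(0,t_1]$ we obtain
$$h=-w^{-K}\Theta-\sum_{j\notin H}\lambda_jf_j\le c\,e\,w^{-K}.$$
Put $t=e^{1/(K+1)}$, which is at most $t_1$ for small $e$. For $t\le w\le t_1$ we get $h(w)\le ct$. For $0<w<t$, the Lipschitz property gives $h(w)\le h(t)+ct\le ct$. On $[t_1,t_0]$ we have $h\le ce$. Since $K\le\kappa(d-1)$, the proof is complete. □

For several parameters we need a gradient-type inequality that holds uniformly over all linear combinations of a fixed rational map. We follow Kurdyka's idea of testing along a worst curve [12]; see [6] for its version for moving sets. Bounding the degree of such a curve after a generic linear perturbation goes back to [11] and [5].

We use three standard facts; see [2] for the first two and [15] for the third.

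- If continuous semialgebraic functions $\eta,\pi\ge0$ on a compact semialgebraic set have the same zeros, then $\eta^{s}\le c\pi$ for some integer $s\ge1$ (Łojasiewicz inequality).
- A semialgebraic subset of $\mathbb R^m\times(0,\tau_0)$ with finite fibers over $\tau$ is, after $\tau_0$ is decreased, a finite union of graphs of convergent Puiseux series in $\tau$.
- Consider $2m$ polynomial equations in $(w,\xi)\in\mathbb C^m\times\mathbb C^m$, the $i$-th of degree at most $a_i$ in $w$ and at most $b_i$ in $\xi$. The number of nonsingular solutions is at most the coefficient of $\alpha^m\beta^m$ in $\prod_i(a_i\alpha+b_i\beta)$ (Bézout bound).

**Lemma 3.2.** *Let $G=P/\Delta$, where the vector $P$ and the scalar $\Delta$ are polynomial in $(w,\tau)\in\mathbb R^m\times\mathbb R$, of degree at most $E\ge2$ in $w$ and of arbitrary degree in $\tau$. Suppose that $\Delta>0$ for $\tau>0$, and put $N_0=\binom{2m}{m}(8E)^m$. For every $R_1>0$ there are $c,\tau_0>0$ such that*
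$$|z^T\partial_\tau G(w,\tau)|\le c\|z\|\,\tau^{1/N_0-1}$$
*whenever $0<\tau<\tau_0$, $\ \|w\|^2+\|G(w,\tau)\|^2\le R_1^2$ and $z^TD_wG(w,\tau)=0$.*

*Proof.* For $\xi\in\mathbb R^m$, let
$$\Sigma(w,\xi,\tau)=1+\|\xi\|^2+\|\partial_\tau G+D_wG\,\xi\|^2,\qquad\sigma(w,\tau)=\min_\xi\Sigma(w,\xi,\tau).$$
The minimizer $\xi^*(w,\tau)$ is unique, and both $\xi^*$ and $\sigma$ are smooth rational maps for $\tau>0$. If $z^TD_wG=0$, then
$$|z^T\partial_\tau G|=|z^T(\partial_\tau G+D_wG\,\xi^*)|\le\|z\|\sqrt\sigma .$$
It suffices to prove that $\sigma\le c\,\tau^{2/N_0-2}$ in the stated region.

Put $\chi=2R_1^2-\|w\|^2-\|G\|^2$ and $U=\{(w,\tau)\mid\tau>0,\ \chi>0\}$, and let $\Lambda=\log(\sigma\chi)$ on $U$. The map $\nabla_w\Lambda$ is rational. Hence the set of pairs $(a,\tau)$ for which $a$ is a critical value of $\nabla_w\Lambda(\cdot,\tau)$ is semialgebraic. By the theorems of Sard and Fubini, we can fix $a\in\mathbb R^m$ for which the corresponding set of $\tau$ has measure zero, and is therefore finite.

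For small $\tau$, the solutions in $U$ of $\nabla_w\Lambda=a$ are then nondegenerate and finite in number. They form finitely many branches $w=\gamma(\tau)$. Each branch is bounded, so $\gamma(\tau)=\hat\gamma(\tau^{1/\nu})$ for a convergent power series $\hat\gamma$. We take $\nu$ minimal.

We claim that $\nu\le N_0$. At $(\gamma,\xi^*(\gamma,\tau))$, the function
$$(w,\xi)\mapsto\log\Sigma+\log\chi-a^Tw$$
has a critical point. The $\xi\xi$-block of its Hessian is positive definite, and the Schur complement of this block is $\nabla_w^2\Lambda$. So the critical point is nondegenerate.

The polynomial $T_1=\Delta^4\Sigma$ has degree at most $4E$ in $w$ and at most $2$ in $\xi$. The polynomial $T_2=\Delta^2\chi$ has degree at most $3E$ in $w$. After multiplication by nonvanishing factors, the critical point equations become
$$\nabla_\xi T_1=0,\qquad T_2\Delta\nabla_wT_1+T_1\Delta\nabla_wT_2-6T_1T_2\nabla_w\Delta-T_1T_2\Delta\,a=0. \tag{3.1}$$
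These are $m$ equations of bidegree at most $(4E,1)$ and $m$ equations of bidegree at most $(8E,2)$. Their Bézout bound is $2^m\binom{2m}{m}(4E)^m=N_0$.

Write $\tau=s^\nu$. Then $\xi^*(\hat\gamma(s),s^\nu)$ is meromorphic at $s=0$. By analytic continuation, this vector and $\hat\gamma(s)$ form a nonsingular solution of (3.1) for all small complex $s\ne0$. Replacing $s$ by $\zeta s$, with $\zeta^\nu=1$, leaves $\tau$ unchanged. By the minimality of $\nu$, it produces $\nu$ distinct solutions for small $s\neq0$. This proves the claim.

The meromorphic map $s\mapsto G(\hat\gamma(s),s^\nu)$ is bounded for small $s>0$, because $\chi>0$. It is therefore holomorphic at $0$. Taking $\xi=\gamma'(\tau)$ in the definition of $\sigma$ gives
$$\sigma(\gamma(\tau),\tau)\le1+\|\gamma'(\tau)\|^2+\Big\|\frac d{d\tau}G(\gamma(\tau),\tau)\Big\|^2\le c\,\tau^{2/\nu-2}\le c\,\tau^{2/N_0-2}.$$

Finally, let $\tau$ be small and $\chi(w,\tau)\ge R_1^2$. The function $\sigma\chi\exp(-a^Tw)$ attains its maximum over the compact set $\{\chi(\cdot,\tau)\ge0\}$ at a point where $\chi>0$. This point lies on one of the branches. Comparing the two values yields $\sigma(w,\tau)\le c\,\sigma(\gamma(\tau),\tau)$, as required. □

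The degree in $\tau$ plays no role in Lemma 3.2. This allows us to treat the constraints defining $\Omega$ by a very steep penalty, without any constraint qualification.

**Theorem 3.3.** *Let $\Omega=\{w\in\mathbb R^m\mid g(w)\ge0\}$ be nonempty and compact, where $g$ is a polynomial vector. Suppose that the components of $g$ and all minors of $(A,b)$ have degree at most $D\ge1$. Then*
$$\operatorname{dist}(y,Q(w))\le c\,e(y)^{1/(128D)^m}\qquad\forall w\in\Omega,\ \|y\|\le R .$$

*Proof. Step 1: penalization.* For $\tau>0$, put
$$\phi(w,\tau)=\min_{y'}\big\{\|y'-y\|^2+\tau^{-1}\|(A(w)y'+b(w))_-\|^2\big\}.$$
The minimand is $C^1$, and its minimizer is unique and locally bounded. Hence $\phi$ is $C^1$, and its derivatives are the partial derivatives of the minimand at the minimizer. For $w\in\Omega$, we have $\phi(w,\tau)\to\operatorname{dist}(y,Q(w))^2$ as $\tau\downarrow0$.

Let $W$ be a closed ball containing $\Omega$ in its interior. Put $\eta(w)=\operatorname{dist}(w,\Omega)$ and $\pi(w)=\|g(w)_-\|^2$, and choose an integer $L\ge2$ with $\eta^{L-1}\le c\pi$ on $W$. Define
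$$\psi(w,\tau)=\phi(w,\tau)-\tau^{-L}\pi(w),\qquad\Psi(\tau)=\max_{w\in W}\psi(w,\tau).$$

*Step 2: the maximizers.* Let $\tau\le1$, and let $w$ attain $\Psi(\tau)$. Since $\psi\ge0$ on $\Omega$, the choice $y'=0$ gives
$$\tau^{-L}\pi(w)\le\phi(w,\tau)\le R^2+c\,\eta(w)^2/\tau. \tag{3.2}$$
Therefore $\eta(w)^{L-1}\le c\pi(w)\le c\tau^{L-1}$, that is, $\eta(w)\le c\tau$. For small $\tau$ the point $w$ is thus interior to $W$, and so $\nabla_w\psi(w,\tau)=0$. Returning to (3.2), we find
$$\tau^{-L}\pi(w)\le\phi(w,\tau)\le c. \tag{3.3}$$
The choice $y'=y$ gives
$$\Psi(\tau)\le(e+c\tau)^2/\tau\le2e^2/\tau+c\tau. \tag{3.4}$$

*Step 3: the derivative of $\Psi$.* At the point $(w,\tau)$ of Step 2, let $J$ be the set of rows violated by the minimizer $y'$, and let $J'=\{j\mid g_j(w)<0\}$. The same $y'$ minimizes $\|y'-y\|^2+\tau^{-1}\|A_Jy'+b_J\|^2$. With $\hat A=(A,b)$ and $\hat y=(y,1)$, the value of this least squares problem is $\hat y^TH_J\hat y$, where
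$$H_J=\hat A_J^T(\tau\,\mathrm{Id}+A_JA_J^T)^{-1}\hat A_J .$$
Put
$$G=\Big(H_J,\ \tau^{-L}\sum_{j\in J'}g_j^2\Big),\qquad z=(\hat y\hat y^T,-1),$$
where matrices are read as vectors. Then $\psi$ and $z^TG$ have the same value and the same first derivatives at $(w,\tau)$.

We check the hypotheses of Lemma 3.2. Let $T=(\tau\,\mathrm{Id}+A_JA_J^T)^{-1/2}$. The operator norm of $TA_J$ is at most $1$, and $\|T(A_Jy+b_J)\|^2=\phi\le c$ by (3.3). Hence $Tb_J$ is bounded, and so is $H_J=(T\hat A_J)^T(T\hat A_J)$. Together with (3.3), this gives $\|w\|^2+\|G\|^2\le R_1^2$, with $R_1$ independent of $y$ and $\tau$.

Next, put $\Delta_J=\det(\tau\,\mathrm{Id}+A_JA_J^T)$. For columns $a,a'$ of $\hat A_J$,
$$\Delta_J\,a^T(\tau\,\mathrm{Id}+A_JA_J^T)^{-1}a'=\det\big(\tau\,\mathrm{Id}+(A_J,a')(A_J,a)^T\big)-\Delta_J .$$
By the Cauchy–Binet formula, these determinants are linear combinations of powers of $\tau$ times products of two minors of $\hat A$. Their degree in $w$ is at most $2D$. Over the denominator $\tau^L\Delta_J$, the map $G$ therefore has degree at most $E=4D$ in $w$.

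There are only finitely many pairs $(J,J')$, and $G$ does not depend on $y$. Lemma 3.2 gives $|\partial_\tau\psi(w,\tau)|\le c\tau^{1/N_0-1}$ for $0<\tau<\tau_0$, where
$$N_0=\binom{2m}{m}(32D)^m\le(128D)^m-1 .$$
The function $\Psi$ is locally Lipschitz. Wherever it is differentiable, $\Psi'(\tau)=\partial_\tau\psi(w,\tau)$ for any maximizer $w$. Thus $|\Psi'(\tau)|\le c\tau^{1/N_0-1}$ almost everywhere on $(0,\tau_0)$.

*Step 4: conclusion.* For $w\in\Omega$ and $0<\tau'<\tau<\tau_0$, integration gives
$$\phi(w,\tau')\le\Psi(\tau')\le\Psi(\tau)+c\tau^{1/N_0}.$$
Letting $\tau'\downarrow0$ and using (3.4), we obtain
$$\operatorname{dist}(y,Q(w))^2\le2e^2/\tau+c\tau^{1/N_0}.$$
The choice $\tau=e^{2N_0/(N_0+1)}$ yields $\operatorname{dist}(y,Q(w))\le c\,e^{1/(N_0+1)}$. □

## 4. Weak error bounds

We can now state the main result.

**Theorem 4.1.** *Consider the $\mathrm{SILCP}(q(w),M(w),\Omega)$, with $\Omega$ compact and $M,q$ continuous. Suppose that (1.1) holds and that the degeneracy index is at most $k$. Let $N$ be given by any one of the following cases.*

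**(a)** *If $k=0$ or $S^*=\emptyset$, let $N=1$.*

**(b)** *If $\Omega\subset\mathbb R$ is a finite union of compact intervals or points, and $M,q$ are polynomials of degree at most $d$, let $N=k(d-1)+1$.*

**(c)** *If $k\ge1$, $\ \Omega=\{w\in\mathbb R^m\mid g(w)\ge0\}$, and $M,q,g$ are polynomials of degree at most $d$, let $N=(256kd)^m$.*

*Then for every $R>0$ there exists $c>0$ such that*
$$\sup_{w\in\Omega}\operatorname{dist}(x,S(w))\le c\,r(x)^{1/N}\qquad\text{whenever }\|x\|\le R. \tag{4.1}$$
*If, in addition, $M(w)$ is a semi-infinite $R_0$-matrix, then there exists $c>0$ such that*
$$\sup_{w\in\Omega}\operatorname{dist}(x,S(w))\le c\big(r(x)+r(x)^{1/N}\big)\qquad\forall x\in\mathbb R^n. \tag{4.2}$$

*Proof.* By (1.1), $\delta(x)\le\|x\|+\delta(0)$ is bounded on the ball $\|x\|\le R$. In view of Lemma 2.1, it suffices to show that $\delta\le c\,r_I^{1/N}$ on this ball for each $I$. Each $r_I$ is bounded there, so a bound with a larger exponent implies the required one.

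If $C_I=\emptyset$, then $r_I$ has a positive minimum on the ball, and $\delta\le c\,r_I$. This settles the case $S^*=\emptyset$.

Otherwise, fix $\bar x\in C_I$ and apply Lemma 2.3 with $v=\dim V_I$. The vector $y$ stays in a bounded set, and it remains to prove that $\operatorname{dist}(y,Q(w))\le c\,e(y)^{1/N}$ for all $w\in\Omega$. If $v=0$, the distance is zero. If $p_I=0$, the system does not depend on $w$, and Hoffman's bound [9] gives $\operatorname{dist}(y,Q(w))\le c\,e(y)$. This settles the case $k=0$.

Now let $1\le\min\{v,p_I\}\le k$. In case (b), Theorem 3.1 applies. In case (c), a minor of $(A,b)$ has at most $v+1$ rows, of which at most $p_I$ depend on $w$. Its degree is thus at most $(k+1)d\le2kd$, and Theorem 3.3 applies with $D=2kd$. This proves (4.1).

Suppose finally that $M(w)$ is a semi-infinite $R_0$-matrix. By Lemma 2.4, the set $\{r\le1\}$ is bounded, and (4.1) applies on it. If $r(x)\ge1$, the same lemma gives $\delta(x)\le\|x\|+\delta(0)\le c\,r(x)$. □

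The linear bound of [18] therefore needs information about only one matrix of the family.

**Corollary 4.2.** *Let $\Omega$ be compact, let $M,q$ be continuous, and suppose that (1.1) holds. If all principal minors of $M(w_0)$ are nonzero for some $w_0\in\Omega$, then $\delta(x)\le c\,r(x)$ for all $x\in\mathbb R^n$.*

*Proof.* We have $V_I=\{0\}$ for all $I$, so the index is $0$. If $r_0(x)=0$, then $x\in V_I$, where $I$ is the support of $x$, and so $x=0$. Now apply (4.2) with $N=1$. □

If every $M(w)$ is a $P$-matrix, then (1.1) follows from the bound of [3] at $x=0$, so the corollary applies.

As for the classical LCP, the $R_0$-condition is exactly what is needed for the global bound to hold for all admissible $q$.

**Proposition 4.3.** *If $M(w)$ is not a semi-infinite $R_0$-matrix, then there is a constant vector $q$ such that $0\in S^*$ and (4.2) fails for every $N$.*

*Proof.* Choose $\hat x\ne0$ with $r_0(\hat x)=0$, and fix $w_0\in\Omega$. Choose $q>0$ such that $q_I$ is not in the range of $M_{II}(w_0)$ whenever this submatrix is singular. This is possible because only finitely many proper subspaces are excluded.

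Then $0\in S^*$. The set $S(w_0)$ contains at most one point with each support, so it is finite. As $t\to\infty$, we have $\delta(t\hat x)\to\infty$, whereas $r(t\hat x)\le\|q\|$. □

## 5. Sharpness of the exponents

A single family of problems shows that both exponents are sharp in the sense stated in the introduction.

**Theorem 5.1.** *Let $m,p,d\ge1$ and $n\ge3mp-m+1$. There is an SILCP in $\mathbb R^n$ over $\Omega=[0,1]^m$, with polynomial data of degree at most $d$ and degeneracy index at most $mp$, such that $0\in S^*$, every $M(w)$ is an $R_0$-matrix, and the following holds. If (4.1) is true for $R=\sqrt n$, then*
$$N\ge\big(p(d-1)+1\big)^m .$$

*Proof.* Put $K=p(d-1)$. For $1\le i\le m$, name the following coordinates of $x$:
$$u_i,\qquad a_{ij},\,b_{ij}\ \ (2\le j\le p),\qquad z_{ij}\ \ (1\le j\le p).$$
Name one further coordinate $z_0$. With the convention $u_{m+1}=0$, define
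$$\ell_{i1}=w_i-u_i,\qquad\ell_{ij}=w_ia_{ij}-b_{ij}\ \ (2\le j\le p),\qquad\ell_{i,p+1}=-u_{i+1}.$$
The component of $F$ complementary to $z_{ij}$ is
$$f_{ij}=w_i^{d-1}\ell_{ij}-\ell_{i,j+1}.$$
The component complementary to $z_0$ is $n-\sum_{h=1}^nx_h$, and all other components are zero. At most $mp$ rows depend on $w$, and $0\in S^*$. The row of $z_0$ makes every $M(w)$ an $R_0$-matrix.

For $0<t<1$, let $x(t)\in[0,1]^n$ have the coordinates
$$u_i=t^{(K+1)^{i-1}},\qquad a_{ij}=u_i^{(j-1)(d-1)},\qquad b_{ij}=u_ia_{ij},$$
with all other coordinates zero. At this point, for every $w\in\Omega$,
$$f_{ij}=u_i^{(j-1)(d-1)}(w_i^{d-1}-u_i^{d-1})(w_i-u_i)\ge0\qquad(j<p),$$
$$f_{ip}=u_i^{(p-1)(d-1)}w_i^{d-1}(w_i-u_i)+u_{i+1}\ge u_{i+1}-u_i^{K+1}.$$
Only $f_{mp}$ can be negative, and hence $r(x(t))\le t^{(K+1)^m}$.

Next, take $w_i=s^{(K+1)^{i-1}}$ with $0<s<1$. At any point of $S(w)$, the inequalities $f_{ij}\ge0$ imply
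$$-u_{i+1}\le w_i^K(w_i-u_i).$$
Thus $u_m/w_m\le1$, and $u_i/w_i\le1+u_{i+1}/w_{i+1}$ for $i<m$. It follows that $u_1\le ms$ on $S(w)$. Letting $s\downarrow0$ shows that $\delta(x(t))\ge t$. Inequality (4.1) now forces $N\ge(K+1)^m$ as $t\downarrow0$. □

**Corollary 5.2.** *For every $k\ge1$ and $d\ge1$, the least $N$ valid for all problems in Theorem 4.1(b) is exactly $k(d-1)+1$. For $d\ge2$, the least $N$ valid for all problems in Theorem 4.1(c) satisfies*
$$\Big(\frac{kd}{4m}\Big)^m\le N\le(256kd)^m\qquad(k\ge m).$$
*If $d\ge2$ and the dimension $n\ge3m$ is prescribed instead of the index, it satisfies*
$$\Big(\frac{nd}{12m}\Big)^m\le N\le(128nd)^m .$$

*Proof.* The upper bounds follow from Theorem 4.1, since the index is at most $n/2$. For the lower bounds, apply Theorem 5.1 with $p=k$, $p=\lfloor k/m\rfloor$ and $p=\lfloor n/(3m)\rfloor$, respectively. □

The next example shows that Theorem 4.1 cannot be deduced from an error bound for $S^*$. It adapts the familiar chain of squares; compare [17].

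**Example 5.3.** Let $\Omega=[0,1]$, $n=2k+1$ and $x=(u_1,\dots,u_k,z_0,\dots,z_k)$, and put $u_{k+1}=0$. The components of $F$ complementary to the $u_j$ are zero, the one complementary to $z_0$ is $1-\sum_hx_h$, and the one complementary to $z_j$ is
$$w^2-2wu_j+u_{j+1}\qquad(1\le j\le k).$$
We have $0\in S^*$. On $S^*$, the choice $w=u_j$ gives $u_j^2\le u_{j+1}$, so $u=0$.

For small $t>0$, the point with $u_j=t^{2^{j-1}}$ and $z=0$ satisfies $r(x)\le t^{2^k}$ and $\operatorname{dist}(x,S^*)\ge t$. Hence a Hölder error bound for $S^*$ has exponent at most $2^{-k}$. By Theorem 4.1(b), the weak error bound holds with exponent $1/(k+1)$.

Smooth data are not enough for any Hölder exponent.

**Example 5.4.** In the construction of Theorem 5.1, take $m=p=1$ and replace $f_{11}$ by $\exp(-1/w)(w-u_1)$, extended by zero at $w=0$. The data are $C^\infty$ on $[0,1]$. We still have $\delta(x(t))\ge t$, but $r(x(t))\le t\exp(-1/t)$. Thus (4.1) fails for every $N$.

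## 6. Conclusions

For polynomial data on the index sets of Theorem 4.1, weak error bounds hold on bounded sets under the necessary condition (1.1) alone. They hold globally, in the form (4.2), for semi-infinite $R_0$-matrices. For a fixed number of parameters, the reciprocal of the exponent grows only polynomially with $n$ and $d$.

Three questions remain.

(a) What is the exact exponent for $m\ge2$? Corollary 5.2 determines only its order for fixed $m$.

(b) For $m=1$, what is the exact exponent in terms of $n$ rather than $k$? Our results place $N$ between $\lfloor n/3\rfloor(d-1)+1$ and $\lfloor n/2\rfloor(d-1)+1$.

(c) Can the constant $c$ be made explicit, as it is for $P$-matrices?
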